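# UNIVERSALITY AND INSTABILITY OF ANISOTROPIC TVL1 DEBLURRING WITH A SMALL FIDELITY WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which blurs preserve the structure that the anisotropic TVL1 model has in denoising. The blur is a fixed, finitely supported, nonnegative cross-channel convolution on a periodic $n\times n$ grid, and it annihilates no nonzero constant image. If each output sample is formed from at most two input samples, the minimizers are closed under pixelwise medians. If the two weights can also be equalized by rescaling the channels, the minimizers obey a sensitivity bound independent of $n$.

Now let some output channel read three distinct (channel, column) or (channel, row) positions, and let the fidelity weight lie below a threshold depending on the blur. Then every polytope with an $M\times N$ zero-one constraint matrix is, up to scaling and shifting its coordinates, a coordinate projection of the set of minimizers for an observed image of side $O(M+N)$. For these blurs and for the two-sample blurs that cannot be equalized, again with a small fidelity weight and for infinitely many $n$, changing two samples by $2^{-\Omega(n)}$ can move every minimizer by a constant. This gives an exponential lower bound for alternating minimization with prescribed continuation. One family of blurs, with three or four weights at the corners of a rectangle, is left open.

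**Key words.** total variation, impulsive noise, cross-channel blur, linear programming, universality, sensitivity

**AMS subject classifications.** 68U10, 65K10, 90C05, 90C31, 90C60

## 1. Introduction.

Suppose that an image with $m$ channels on a periodic $n\times n$ grid is blurred by

$$(Ku)_r(x,y)=\sum_{c=1}^m\sum_{\xi,\eta}k_{rc}(\xi,\eta)\,u_c(x+\xi,y+\eta),\qquad r=1,\dots,m, \tag{1.1}$$

and then corrupted by impulses, giving an observation $f$. Yang, Zhang and Yin [18] restore it with a TVL1 model. We study the anisotropic form of that model,

$$\min_u\ \Phi_f(u)\triangleq\|Du\|_1+\mu\|Ku-f\|_1, \tag{1.2}$$

where $D$ stacks the horizontal and vertical forward differences of all channels. We write $U(f)$ for the set of minimizers. A *sample* is the value of one channel at one pixel.

Throughout, the kernels $k_{rc}$ are fixed, nonnegative and supported in $[-R,R]^2$, and $n>2R+1$. The matrix $C=\big(\sum_{\xi,\eta}k_{rc}(\xi,\eta)\big)_{r,c}$ is assumed invertible. This is Assumption 1 of [18], and it makes $U(f)$ nonempty and compact.

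For $K=I$, problem (1.2) is a network problem, and its minimizers are stable under changes of $f$. The experiments in [18] suggest that the choice of kernel hardly affects the cost of restoration. We ask *for which blurs the model keeps this simple structure, and what replaces it for the others*.

The answer depends on a count. A *tap* of row $r$ is a triple $(c,\xi,\eta)$ with positive weight $k_{rc}(\xi,\eta)$.

- $K$ is a *two-tap blur* if no row has more than two taps.
- A two-tap blur is *balanced* if there are $\lambda_1,\dots,\lambda_m>0$ such that $a\lambda_c=a'\lambda_{c'}$ whenever a row has two taps, of weights $a,a'$ in channels $c,c'$.
- $K$ is *wide* if the taps of some row give three distinct pairs $(c,\xi)$ or three distinct pairs $(c,\eta)$.

For example, let $K=C\otimes I$ only mix colors. With $0<\epsilon<1$, the matrix $\left(\begin{smallmatrix}1&\epsilon\\0&1\end{smallmatrix}\right)$ is balanced and $\left(\begin{smallmatrix}1&\epsilon\\\epsilon&1\end{smallmatrix}\right)$ is not. Any row with three nonzero entries makes $K$ wide. All three types occur arbitrarily near the identity.

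### 1.1. Graph cuts and linear programs.

Without blur, TVL1 decomposes into problems for level sets [2], which in the anisotropic case are minimum cuts [1, 6, 10]. Raj and Zabih [16] observed that deconvolution energies fall outside the standard graph cut construction. Fu, Ng, Nikolova and Barlow [9] treat (1.2), with a sign constraint, as a general linear program, and their method is the benchmark in [18]. Choksi, van Gennip and Oberman [3] use dual vector fields to certify piecewise constant minimizers, as we do. These works do not determine which linear programs actually occur in (1.2).

### 1.2. Universality and sensitivity.

Several special classes of linear programs are known to encode all others. They include two-commodity flows [12, 8], three-way transportation problems [7] and local marginal polytopes [15]. The closest result for total variation that we know is due to Kyng and Zhang [13]. It shows that linear systems of the kind arising in interior point methods for isotropic total variation are as hard as general linear systems. Our result concerns the minimization problem itself, in the case that is easy without blur. Moreover, the grid, the blur and the weight are given, and only $f$ may be chosen.

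On the positive side, programs with two variables per constraint have well-known special structure [11, 5]. Section 2 applies this structure and the classical proximity argument of [4]. The new constructions are in S 3 and 4.

### 1.3. Contributions.

We prove the following classification.

1. For every two-tap blur and every $\mu$, the set $U(f)$ is closed under medians. If the blur is balanced, $U(f)$ is also Lipschitz in $f$ from $\ell_1$ to $\ell_\infty$, uniformly in $n$ (Theorems 2.2 and 2.3).
2. For every wide blur and $\mu\le\mu_0(K)$, the model encodes arbitrary rational polytopes (Theorem 4.2).
3. For every wide blur and every unbalanced two-tap blur, with $\mu\le\mu_0(K)$, the Lipschitz constant grows at least exponentially along an arithmetic progression of sizes $n$ (Theorem 4.3). The algorithm of [18] then needs exponentially many iterations in the worst case, for any prescribed penalty parameters whose ratio is nondecreasing and stays in a fixed range (Corollary 4.4).

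If $K$ is neither two-tap nor wide, each row with more than two taps reads a single channel at three or four corners of a rectangle. We do not classify these blurs. The classification is complete for pure color mixing, and also when every row reads at least two channels.

Some restriction on $\mu$ is necessary. If $K=C\otimes I$ and $\mu>4\|C^{-1}\|_1$, the only minimizer is $K^{-1}f$. Our threshold is not optimized and does not reach the weights used in the experiments of [18].

### 1.4. Organization.

Section 2 gives optimality conditions and treats two-tap blurs. Section 3 shows how an observed image can impose a system of linear constraints. Section 4 derives universality and instability, and Section 5 concludes.

## 2. Optimality and two-tap blurs.

Let $\Delta_x$ and $\Delta_y$ be backward differences. In each channel $c$, attach a multiplier $p_c(x,y)$ to the edge from $(x,y)$ to $(x+1,y)$, and $q_c(x,y)$ to the edge from $(x,y)$ to $(x,y+1)$. We call $(p,q,s)$ a *dual triple* if all its entries lie in $[-1,1]$ and

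$$\Delta_xp+\Delta_yq=\mu K^\top s. \tag{2.1}$$

Put $\pi=(p,q)$. The *slack* of an edge $e$ is $1-|\pi_e|$.

**Proposition 2.1.** *For every dual triple and all $u$ and $f$,*

$$\Phi_f(u)+\mu\langle s,f\rangle=\sum_e\big(|(Du)_e|-\pi_e(Du)_e\big)+\mu\sum_i\big(|(Ku-f)_i|-s_i(Ku-f)_i\big). \tag{2.2}$$

*Every summand is nonnegative. For each $f$ there is a dual triple for which $U(f)$ is the set where all summands vanish.*

*Proof.* Equation (2.1) says that $D^\top\pi+\mu K^\top s=0$, which gives (2.2). The last assertion is linear programming duality. □

**Theorem 2.2 (Medians).** *For a two-tap blur, the samplewise median of three minimizers is a minimizer.*

*Proof.* By Proposition 2.1, $U(f)$ is defined by inequalities $au_i+a'u_j\le b$. Among three images, two have $au_i$ at least its median, and two have $a'u_j$ at least its median. Some image has both properties, so the median image satisfies the inequality. □

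In particular, a two-tap blur cannot produce the triangle $\{x\ge0: x_1+x_2+x_3=1\}$ as a coordinate projection of $U(f)$, even after scaling and shifting coordinates.

**Theorem 2.3 (Bounded sensitivity).** *Let $K$ be a balanced two-tap blur. Put $\chi=\max_c\lambda_c/\min(a\lambda_c)$, where the minimum runs over all taps, with weight $a$ and channel $c$. For all $\mu,n,f,f'$ and $u\in U(f)$,*

$$\operatorname{dist}_\infty(u,U(f'))\le\chi\|f-f'\|_1 .$$

*Proof.* The matrix $H=(D;K)$ is injective. A nonzero vector of its range is *elementary* if its support is minimal. Every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own [17].

Let $Hd$ be elementary, and write $d_c=\lambda_cv_c$. Each zero entry of $Hd$ says that $v_i=v_j$, $v_i=-v_j$ or $v_i=0$. These relations also hold for $\operatorname{sgn}v$, so minimality makes $v$ a multiple of $\operatorname{sgn}v$. Hence

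$$\|d\|_\infty\le\chi\,|(Kd)_i|\quad\text{whenever }(Kd)_i\ne0. \tag{2.3}$$

By changing one sample at a time, and by symmetry, we may assume $f'=f+\theta e_i$ with $\theta>0$. Take $u'\in U(f')$ and put $\rho=(K(u'-u))_i$. If $\rho\le0$, let $d=0$. Otherwise decompose $H(u'-u)$ as above, keep the summands $Hd^t$ with $(Kd^t)_i>0$, and let $d$ be $\min(1,\theta/\rho)$ times the sum of these $d^t$. Then $(Kd)_i=\min(\theta,\rho)$, and (2.3) gives $\|d\|_\infty\le\chi\theta$. We claim that

$$\Phi_{f'}(u+d)+\Phi_f(u'-d)\le\Phi_f(u)+\Phi_{f'}(u'). \tag{2.4}$$

Each entry of $Hd$ lies between zero and the corresponding entry of $H(u'-u)$. Convexity therefore gives (2.4) for every term except the fidelity term at $i$. For that term, put $a=(Ku-f)_i$. The two sides agree if $\rho\ge0$. If $\rho<0$, the required inequality is $|a-\theta|+|a+\rho|\le|a|+|a+\rho-\theta|$, which again follows from convexity.

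Since $\Phi_f(u'-d)\ge\Phi_f(u)$, we conclude that $u+d\in U(f')$. □

## 3. Imposing linear constraints through the data.

We construct a dual triple that forces each channel to be constant on certain regions without fixing those constants. Almost all relevant samples will have $s_i=\pm1$. By (2.2), such a sample imposes the inequality $s_i(Ku-f)_i\ge0$, and we are free to choose $f_i$.

Constants in $O(\cdot)$ depend only on $K$ and $\mu$. Those in $O_K(\cdot)$ depend only on $K$. Let $\kappa_{rc}(\xi)=\sum_\eta k_{rc}(\xi,\eta)$, and let $\Gamma_->0$ and $\Gamma_+$ be the smallest and largest column sums of $C$.

### 3.1. Layouts.

Put $G=4R+4$. A *line at $x$* separates columns $x$ and $x+1$ in one channel. A *layout of length $L$* chooses, for each $l=1,\dots,L$, one channel and places in it either a line at $lG$ or a *double line* at $lG$ and $lG+1$.

The columns $0\le x\le(L+1)G$ form the *working zone*, and the remaining columns form the *frame*. In each channel the lines divide the working zone into *strips*. The columns $(l+\frac12)G$, $0\le l\le L$, are called *plain*. If $x$ is plain, then $[x-R,x+R]$ lies in a single strip of each channel.

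Each strip is labeled *grounded*, *live* or *cut*. A *ground column* is a plain column that lies in no live strip. We require that:

- the outermost strips of every channel are grounded;
- every grounded or cut strip contains a ground column;
- cut strips have width at most $6G$.

Given a number $M$ of *bands*, a live strip carries one variable, shared by all bands. A cut strip carries a separate variable for each band $j=1,\dots,M$. A grounded strip carries the value zero. Let $v_c^j(x)$ be the value carried in band $j$ by the strip of channel $c$ that contains $x$. An *admissible system* consists of constraints

$$b^-\le\sum_{c,\xi}\kappa_{rc}(\xi)\,v_c^j(x+\xi)\le b^+, \tag{3.1}$$

at most one for each $(r,x,j)$ with $[x-R,x+R]$ in the working zone.

### 3.2. A dual triple.

Since $C$ is invertible, there are vectors $t^1,\dots,t^m$ with positive even entries such that

$$\Pi_c^*\triangleq(C^\top t^c)_c>(C^\top t^{c'})_c\qquad(c'\ne c). \tag{3.2}$$

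To obtain them, round large multiples of the vectors $C^{-\top}e_c$ and add a common large multiple of $\mathbf 1$. Fix an even integer $W_0$ larger than all their entries, and an integer $h$ with

$$\Gamma_-(h-R)\ge2\Gamma_+(R+W_0)+1. \tag{3.3}$$

Put $W=W_0+4h$. Band $j$ will occupy the pixel rows $jW+[1,W_0]$. Its samples read the rows $J_j=jW+[1-R,W_0+R]$. An *inner edge* is a vertical edge joining two rows of the same $J_j$.

**Lemma 3.1.** *There is $\mu_0=\mu_0(K)>0$ such that, for each $\mu\in(0,\mu_0]$, there are $n_0,\eta_0>0$ with the following property. For every layout of length $L$, every $M\ge1$ and every multiple $n\ge n_0(L+M)$ of $W$, some dual triple satisfies:*

*(a) $p=1$ on all edges crossing a line, and $p=-1$ in every channel on one full column of horizontal edges in the frame.*

*(b) Each cut strip has a full row of edges with $q=1$ between $J_j$ and $J_{j+1}$, for each $-1\le j\le M$. It has such a row with $q=-1$ for one other $j$.*

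*(c) Each uncut strip is connected by edges of slack at least $\eta_0$. So is $\Sigma\times J_j$ for each cut strip $\Sigma$.*

*(d) In the working zone, $s=\pm1$ except at samples in ground columns of bands $j\notin[0,M]$. Within each band $0,\dots,M$, both signs occur in every channel and every column of the working zone.*

*Proof.* *Step 1: a horizontal profile.* For $T:\mathbb Z_n\to\mathbb R^m$, write

$$\Pi_c(x)=\sum_{r,\xi}\kappa_{rc}(\xi)\,T_r(x-\xi).$$

Let $\xi_c^-\le\xi_c^+$ be the extreme values of $\xi$ for which some $\kappa_{rc}(\xi)$ is positive. For each single or double line of channel $c$, at positions $x_0\le x\le x_1$, put $T=t^c$ on $[x_0-\xi_c^+,x_1-\xi_c^-]$. Put $T=0$ on the rest of the working zone and on $R+1$ columns at each end of the frame.

A window $[x-R,x+R]$ meets at most one of these intervals. By nonnegativity and (3.2), we have $0\le\Pi_c\le\Pi_c^*$ on the working zone, with $\Pi_c=\Pi_c^*$ exactly at the lines of channel $c$. The values of $\Pi_c$ there belong to a finite set that depends only on $K$.

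Let $t^\flat$ solve $C^\top t^\flat=\Pi^*-(2W/\mu)\mathbf 1$. For small $\mu$ we have $C^\top(t^\flat+\mathbf 1)\le0$. In the rest of the frame, let $T$ move along a segment from $0$ to $t^\flat+\mathbf 1$, and then along a segment to $t^\flat$. Let it stay there for at least $2R+1$ columns and then retrace its path. Use steps of maximum norm at most $\epsilon_1\le1$, where

$$2R\Gamma_+\epsilon_1\le\min\{\Gamma_-,\Pi_1^*,\dots,\Pi_m^*\}.$$

This needs $O(1)$ columns. We claim that on the frame

$$\Pi_c^*-2W/\mu\le\Pi_c\le\Pi_c^*. \tag{3.4}$$

Indeed, $\Pi_c(x)$ is within $2R\Gamma_+\epsilon_1$ of $(C^\top T(x'))_c$ for every $x'$ in the window. As $C^\top T\le0$ there, the upper bound follows. If the window meets the first segment, the lower bound follows because $C^\top T\ge C^\top t^\flat+\Gamma_-\mathbf 1$ on that segment. Otherwise $T\ge t^\flat$ throughout the window, and it follows from nonnegativity. The lower bound is attained in all channels at the middle of the stay at $t^\flat$.

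*Step 2: the signs.* Let $\sigma(y)$ have period $W$ and vanish on the bands. After each band, let it equal $+1$ for $h$ rows, $-1$ for $2h$ rows, and $+1$ for $h$ rows. In the working zone set

$$s_r(x,y)=\sigma(y)+\tilde s_r(x,y).$$

Here $\tilde s_r(x,\cdot)$ has period $W$, vanishes off the bands, and takes values $\pm1$ on each band with sum $\Delta_xT_r(x)$. This is possible, and both signs occur, because $\Delta_xT_r(x)$ is even and smaller than $W_0$ in modulus. In the frame set $s_r=\Delta_xT_r/W$. In every column $x$, the sum of $K^\top s$ over a period is now $\Delta_x\Pi(x)$.

*Step 3: the edge multipliers.* For $x$ in the working zone, let $\omega_x(y)$ equal $1/|J_0|$ on $\bigcup_jJ_j$ and zero elsewhere. For $x$ in the frame, let $\omega_x\equiv1/W$. Define

$$p_c(x,y)=1-\mu\,\omega_x(y)\big(\Pi_c^*-\Pi_c(x)\big).$$

For small $\mu$, Step 1 gives $|p|\le1$ and (a). It also gives a uniform positive slack on horizontal edges that lie inside a strip and in the rows $J_j$.

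The function $g=\mu K^\top s-\Delta_xp$ has period $W$ in $y$ and zero sum over a period. It is $O_K(\mu)$, including at the ends of the frame, where $\Pi=0$. We can therefore solve $\Delta_yq=g$ in each column, with a free additive constant. Outside the cut strips take $q(x,0)=0$. Then $|q|\le\frac12$ there for small $\mu$.

Now consider a cut strip of channel $c$. Let $S$ be the periodic function with $\Delta_yS=\sigma$ that vanishes on the bands. Regard $S$ as an image, equal in all columns and channels, and put $Q(y)=(K^\top S)_c(y)$. On the strip,

$$g_c=\mu\,\Delta_yQ+\mu\big((K^\top\tilde s)_c-\omega_x\Delta_x\Pi_c\big).$$

In each column, the last bracket is supported on the sets $J_j$. On each of them it has sum zero and $\ell_1$ norm at most $2\Gamma_+W_0$. It thus equals $\Delta_yE$, where $E$ is supported on inner edges and $|E|\le2\Gamma_+W_0$.

On inner edges, $|Q|\le2R\Gamma_+$. On the other hand, $\max Q\ge\Gamma_-(h-R)$ and $\min Q\le-\Gamma_-(h-R)$. By (3.3), the extreme values of $Q$ are attained off the inner edges, and on inner edges $Q+E$ lies in $[\min Q+1,\max Q-1]$. Put

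$$\tau^+=1-\mu\max Q,\qquad\tau^-=-1-\mu\min Q.$$

For small $\mu$ we have $\tau^-<\tau^+$. This is the last restriction on $\mu$.

For every $\tau\in[\tau^-,\tau^+]$, the function $q=\tau+\mu(Q+E)$ satisfies $|q|\le1$ and has slack at least $\mu$ on inner edges. For $\tau=\tau^\pm$, it equals $\pm1$ on a full row of edges between consecutive sets $J_j$.

*Step 4: passing from $\tau^+$ to $\tau^-$.* On each cut strip, use a value $\tau_j$ on the edges that start in the rows from the last row of $J_j$ to the second last row of $J_{j+1}$. Take $\tau_j=\tau^+$ for $-1\le j\le M$. Over the remaining periods, let $\tau_j$ descend to $\tau^-$ and return, in steps of at most $\epsilon_2$. This needs $O(1/\epsilon_2)$ periods and gives (b).

The change adds $\tau_j-\tau_{j-1}$ to the left side of (2.1) along the last row of $\Sigma\times J_j$. To compensate, let $|\Sigma|$ be the width of the strip and put

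$$\vartheta=\mu^{-1}|\Sigma|(\tau_j-\tau_{j-1})\,C^{-\top}e_c.$$

Choose a ground column $x_\Sigma$ of $\Sigma$. For each $r$, add $\vartheta_r$ to one entry of $s_r$ in that column and in band $j$, choosing an entry whose sign is opposite to that of $\vartheta_r$. For small $\epsilon_2$ this keeps $|s|\le1$.

The remaining error in (2.1) has $\ell_1$ norm $O(\epsilon_2)$ and sum zero in every channel. In channel $c$ it is supported in $\Sigma\times J_j$, and in the other channels in $[x_\Sigma-R,x_\Sigma+R]\times J_j$. Remove it by a flow of size $O(\epsilon_2)$ on a spanning tree of each of these rectangles.

All edges in these rectangles have uniformly positive slack, and each is used by at most $m+1$ corrections. Choose $\epsilon_2$, depending only on $K$ and $\mu$, so that half of the slack remains. The edges in (a) and (b) are untouched, and (c) and (d) hold. □

### 3.3. Choice of the observed image.

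**Lemma 3.2.** *In the setting of Lemma 3.1, take an admissible system and a bound $B_v\ge0$ for each variable $v$. There are data $f$, a number $\Phi_0$, and samples $i_v$ with offsets $o_v$, such that the values $v(u)=u(i_v)-o_v$ satisfy:*

1. *$\Phi_f(u)\ge\Phi_0$ for all $u$.*
2. *If $\Phi_f(u)\le\Phi_0+\epsilon$, the values $v(u)$ violate each constraint by $O(\epsilon)$.*
3. *Every solution of the system with $|v|\le B_v$ for all $v$ comes from an image with $\Phi_f(u)=\Phi_0$.*

*Moreover, $\|f\|_\infty=O(\sum B_v+\max|b^\pm|)$. Changing one number $b^\pm$ changes one sample of $f$ by the same amount and leaves all $i_v$ and $o_v$ unchanged.*

*Proof.* We first build an image $u^0$ whose jumps have the signs of the multipliers in (a) and (b). Let $V_\Sigma$ be the sum of the bounds of the variables on a strip $\Sigma$.

In each channel, give the leftmost strip the base level zero. Raise the base level by $3V_\Sigma+V_{\Sigma'}$ when passing from $\Sigma$ to its right neighbor $\Sigma'$. Extend the outermost strips through the frame, up to the edges with $p=-1$.

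On an uncut strip, let $u^0$ equal the base level. On a cut strip, start at the base level just after the row with $q=-1$. At the row with $q=1$ between $J_j$ and $J_{j+1}$, rise by the sum of the bounds for bands $j$ and $j+1$. Bands outside $1,\dots,M$ count with bound zero. The total rise is $2V_\Sigma$.

Given values with $|v|\le B_v$, form an image $u$ by adding each value to $u^0$ on its strip, or on its piece of a cut strip. On $\Sigma$, the difference between $u$ and the base level lies in $[-V_\Sigma,3V_\Sigma]$. Every jump of $u$ therefore has the sign of its multiplier, so the first sum in (2.2) vanishes.

Add to the system, in band $0$, the constraints (3.1) with $b^\pm=0$ for all $r$ and all ground columns. Define $f$ as follows.

- For each constraint, pick by (d) two samples of channel $r$ in column $x$ and band $j$, with opposite signs. Put $f_i=(Ku^0)_i+b^-$ where $s_i=1$, and $f_i=(Ku^0)_i+b^+$ where $s_i=-1$.
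- At the other samples with $s_i=\pm1$, put $f_i=(Ku^0)_i-s_i\|C\|_\infty\max B_v$.
- At samples with $|s_i|<1$, put $f_i=(Ku^0)_i$.

By (d), samples of the last kind read only pixels where $u=u^0$. Hence the second sum in (2.2) also vanishes when the values solve the system. With $\Phi_0=-\mu\langle s,f\rangle$, this proves assertions 1 and 3 and the statements about $f$.

Choose $i_v$ in the corresponding set of (c). If $\Phi_f(u)\le\Phi_0+\epsilon$, then (2.2) shows that $u$ oscillates by at most $\epsilon/\eta_0$ on each of those sets. It also shows that each selected sample violates its inequality by at most $\epsilon/(2\mu)$. Since $C$ is invertible, the constraints in band $0$ give $u-u^0=O(\epsilon)$ on every grounded strip. The other bands then give assertion 2. □

## 4. Universality and instability.

### 4.1. Encoding a polytope.

Each live variable passes through every band. We need a way for each band to decide whether to add that variable to a running sum.

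**Lemma 4.1.** *Let $K$ be wide. After exchanging the axes if necessary, there are numbers $\nu\ne0$ and $|\Lambda|\ge1$ with the following property. For every $N$, some layout of length $O(N)$ has cut strips $z_0,\dots,z_N$ and live strips $X_1,\dots,X_N$ such that admissible constraints can do the following, independently in each band:*

1. *confine any $z_j$ to a given interval;*
2. *impose $z_j=\Lambda z_{j-1}+\nu\varepsilon_jX_j$ for any set of indices $j$ and any choices $\varepsilon_j\in\{0,1\}$.*

*Each relation in item 2 uses $O(1)$ equations and auxiliary variables, and the latter are fixed linear functions of $z_{j-1}$ and $X_j$. At most one extra band is needed.*

*One can take $\Lambda=1$ if a row reads three channels, or if some $\kappa_{rc}$ has at least three nonzero entries and is symmetric about one of them.*

*Proof.* Let row $r$ have three distinct pairs $(c,\xi)$. After renumbering channels, one of the three cases below applies. In each case we describe a *stage* with an input and an output strip. We concatenate $N$ stages, each output being the next input, and add lines that separate the two ends from the outermost strips. Channels not mentioned are grounded. All equations use row $r$.

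*Case 1: $\kappa_{r1}$ has at least three nonzero entries.* Take cut strips $a_0,\dots,a_4$ in channel 1, with input $a_0$ and output $a_4$. Separate them, in order, by a double line, a line, a double line and a line. The double lines enclose live strips $X$ and $X'$ of width one.

Place a nonzero entry of $\kappa_{r1}$, other than the first or last, on each thin strip. This gives equations

$$a_1=\alpha a_0+\alpha'X,\qquad a_3=\alpha a_2+\alpha'X',\qquad\alpha\alpha'\ne0.$$

At a single line we can split $\kappa_{r1}$ either after its first nonzero entry or before its last. The resulting equation multiplies the value on the left by $g_1$ or by $g_2$, where $g_1$ and $g_2$ are distinct and negative.

In the extra band, impose the two displayed equations together with $a_0=a_3=0$ and $a_2=g_1a_1$. This forces $X'=-\alpha g_1X$. In any other band, using the factors $(g_1,g_2)$ or $(g_2,g_1)$ at the two single lines gives, respectively,

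$$a_4=\alpha^2g_1g_2\,a_0\qquad\text{or}\qquad a_4=\alpha^2g_1g_2\,a_0+\alpha\alpha'g_1(g_2-g_1)X.$$

Letting one signal cross another by adding and then canceling it is the idea behind planar crossovers [14]. For a symmetric $\kappa_{r1}$, placing the center on the thin strips gives $\alpha=-1$ and $g_1g_2=1$.

*Case 2: $\kappa_{r1}$ has at least two nonzero entries and $C_{r2}>0$.* A half-stage has three lines. The first opens an uncut strip $X$ in channel 1. The second separates $X$ from a cut strip $a$ of channel 1. The third separates cut strips $z$ and $z'$ of channel 2. Thus $z$ overlaps $X$ and $a$, while $z'$ overlaps $a$.

Split $C_{r1}=\kappa^-+\kappa^+$ at the second line, with both parts positive. Impose $C_{r1}a+C_{r2}z'=0$, together with one of

$$C_{r1}a+C_{r2}z=0,\qquad\kappa^-X+\kappa^+a+C_{r2}z=0.$$

The two choices give

$$z'=z,\qquad z'=\frac{C_{r1}}{\kappa^+}\,z+\frac{C_{r1}\kappa^-}{C_{r2}\kappa^+}\,X.$$

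A stage consists of two half-stages, with $X$ grounded in the first and live in the second. Make the second choice in exactly one of them. The input is always multiplied by $C_{r1}/\kappa^+$, and the live variable is added or omitted as desired.

*Case 3: $C_{r1},C_{r2},C_{r3}>0$.* Use five lines. In order, they open a cut strip $a$ in channel 2, open a live strip $X$ in channel 3, close $X$, separate cut strips $z$ and $z'$ in channel 1, and close $a$. The remaining strips of channels 2 and 3 are grounded. The plain columns after these lines carry

$$(z,a,0),\quad(z,a,X),\quad(z,a,0),\quad(z',a,0),\quad(z',0,0).$$

The equations $C_{r1}z+C_{r2}a+\varepsilon C_{r3}X=0$ and $C_{r1}z'+C_{r2}a=0$ give $z'=z+\varepsilon(C_{r3}/C_{r1})X$.

In all three cases the layout meets the requirements of Section 3.1. Each input or output strip has a plain column where all other channels are grounded, which gives item 1. If the factor obtained has modulus less than one, number the stages from right to left and solve each relation for its other end. This replaces the factor by its reciprocal. □

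**Theorem 4.2 (Universality).** *Let $K$ be wide and $0<\mu\le\mu_0(K)$. There is $n_1=n_1(K,\mu)$ with the following property. Let $A\in\{0,1\}^{M\times N}$ have no zero row, and suppose that*

$$P=\{x\in\mathbb R^N: b^-\le Ax\le b^+\}\subset[-\rho,\rho]^N.$$

*For every multiple $n\ge n_1(M+N)$ of $W$, there are data $f$, a number $\Phi_0$, samples $i_j$ and offsets $o_j$ such that $\min\Phi_f\ge\Phi_0$, with equality if and only if $P\ne\emptyset$. In that case the map*

$$x_j(u)=\Lambda^{-j}\big(u(i_j)-o_j\big),\qquad j=1,\dots,N,$$

*takes $U(f)$ onto $P$.*

*If $\Lambda=1$, then $\|f\|_\infty=O(MN^2\rho+\max|b^\pm|)$, and $\Phi_f(u)\le\Phi_0+\epsilon$ implies that $x(u)$ violates each inequality by $O(N\epsilon)$.*

*Proof.* Put $X_j=\Lambda^jx_j$ and use one band for each row $i$ of $A$. Let $j_0$ and $j_1$ be the first and last indices with $A_{ij}=1$. Impose item 2 of Lemma 4.1 with $\varepsilon_j=A_{ij}$ for $j_0\le j\le j_1$, and impose $z_{j_1}=0$. Summing

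$$\Lambda^{-j}z_j-\Lambda^{-(j-1)}z_{j-1}=\nu A_{ij}x_j$$

gives $(Ax)_i=-\nu^{-1}\Lambda^{1-j_0}z_{j_0-1}$. Confine this quantity to $[b_i^-,b_i^+]$.

The solutions of this admissible system project exactly onto $P$. Set unused variables to zero. Every point of $P$ then has a lift in which all variables of stage $j$ are $O(N\rho|\Lambda|^j)$. Apply Lemma 3.2 with these bounds. When $\Lambda=1$, there are $O(MN)$ bounds of size $O(N\rho)$, and the errors along a band add up to $O(N\epsilon)$. □

The restriction to zero-one matrices loses no rational polytope. The equations $x+x'=0$ and $x+x'+x''=0$ produce negatives, copies, sums and doubles. Integer coefficients can therefore be written in binary, with a polynomial increase in size.

All blurs tested in [18] have $\Lambda=1$. Each row of its color blur reads three channels, and its grayscale Gaussian kernels are symmetric of odd size. Suppose that such a blur and $\mu\le\mu_0$ are rational, and that (1.2) could be solved to accuracy $\epsilon$ in time $n^2\operatorname{polylog}(n\|f\|_\infty/\epsilon)$. Then every dense $N\times N$ zero-one system with a nonempty, polynomially bounded feasible set could be solved to high accuracy in nearly $N^2$ time.

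### 4.2. Exponential sensitivity.

**Theorem 4.3 (Instability).** *Let $K$ be wide or an unbalanced two-tap blur, and let $0<\mu\le\mu_0(K)$. There is $\delta=\delta(K,\mu)>0$ such that, for every sufficiently large multiple $n$ of $W$, there are data $f$ and $f'$ that differ in two samples and satisfy*

$$\|f\|_\infty,\|f'\|_\infty\le1,\qquad\|f-f'\|_1\le2^{-\delta n},$$

$$\|u-u'\|_\infty\ge\delta\quad\text{for all }u\in U(f),\ u'\in U(f').$$

*Proof.* We construct an admissible system of equations with a single nonzero right-hand side $b$. It will force a distinguished variable to equal $\Theta b$, where $|\Theta|\ge2^{\Omega(n)}$. It will also have a solution with $\sum|v|=O(|\Theta b|)$.

Suppose first that $K$ is wide. Order the variables as $y_1,y_1',y_1'',y_2,\dots,y_{\ell+1}$, with $\ell$ proportional to $n$. As in the proof of Theorem 4.2, impose

$$y_l+y_l'=0,\qquad y_l+y_l''=0,\qquad y_l'+y_l''+y_{l+1}=0,$$

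and prescribe $y_1$ to be a fixed nonzero multiple of $b$. Then $y_{l+1}=2y_l$. Since $|\Lambda|\ge1$, the values $|X_j|$ grow geometrically, up to bounded factors. Each equation uses $O(1)$ consecutive stages, and each stage is used in $O(1)$ bands. Hence the sum of all moduli is $O(|X_N|)$, and we distinguish $X_N$.

Suppose next that $K$ is an unbalanced two-tap blur. Form a multigraph on the channels, with one edge for each row that has two taps. If the ratios of the tap weights had product one around every cycle, a spanning forest would define balancing factors $\lambda_c$. So some simple cycle, possibly a loop, has a product different from one.

If it is a loop, its taps have weights $a\ne a'$, and we may assume that they lie in different columns. Take consecutive live strips in that channel and impose $aX_j+a'X_{j+1}=0$ at the lines between them.

Otherwise, let $X_0,X_1,\dots$ be live strips whose channels run repeatedly around the cycle. Open $X_0$, and then for each $j$ open $X_j$ and close $X_{j-1}$. Finally close the last strip. Declare all other inner strips live, and leave them unconstrained. Where $X_{j-1}$ and $X_j$ overlap, impose the homogeneous equation of the row joining their channels.

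In both situations the moduli grow geometrically, up to bounded factors, in one direction along the chain. Prescribe the variable at the small end, using a plain column where all other channels are grounded, and distinguish the variable at the other end.

Now apply Lemma 3.2 with $b=0$ and with $b=1/\Theta$. In both applications, take as bounds the moduli of the solution for $b=1/\Theta$, with unused variables set to zero. The two images are $O(1)$ in maximum norm and differ in two samples by $1/|\Theta|$. The distinguished variable is $0$ for every minimizer of the first problem and $1$ for every minimizer of the second. Since $\Phi_{tf}(tu)=t\Phi_f(u)$ for $t>0$, a constant rescaling completes the proof. □

### 4.3. Consequence for alternating minimization.

Let $\mathcal S_\theta$ be componentwise soft thresholding at level $\theta$. The anisotropic algorithm of [18], with penalty parameters $\beta_k$ and $\gamma_k$, starts from $u^0=f$ and computes

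$$w=\mathcal S_{1/\beta_k}(Du^k),\qquad z=\mathcal S_{1/\gamma_k}(Ku^k-f),$$

$$u^{k+1}=\arg\min_u\ t_k^{-1}\|Du-w\|_2^2+\|Ku-f-z\|_2^2,\qquad t_k=\mu\gamma_k/\beta_k.$$

**Corollary 4.4 (Iteration count).** *Under the assumptions of Theorem 4.3, fix $0<t_-\le t_+$. There is $\delta'>0$ such that the following holds for all large multiples $n$ of $W$. Let $\beta_k,\gamma_k>0$ be chosen independently of the data, with $t_k$ nondecreasing in $[t_-,t_+]$. For every $k\le2^{\delta'n}$, one of the two images of Theorem 4.3 produces an iterate $u^k$ at $\ell_\infty$ distance at least $\delta/3$ from all its minimizers.*

*Proof.* Put $\|u\|_t=(t^{-1}\|Du\|_2^2+\|Ku\|_2^2)^{1/2}$, and let $d^k$ be the difference of the two runs. The vector $(t_k^{-1/2}Du^{k+1},Ku^{k+1})$ is an orthogonal projection of $(t_k^{-1/2}w,f+z)$. Componentwise, $w$ is $1$-Lipschitz in $Du^k$, and $f+z$ is $1$-Lipschitz in each of $Ku^k$ and $f$. Therefore

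$$\|d^{k+1}\|_{t_k}\le\|d^k\|_{t_k}+\|f-f'\|_2.$$

The norm $\|\cdot\|_t$ is nonincreasing in $t$, so $\|d^k\|_{t_+}=O((k+1)\|f-f'\|_2)$. Here the constants may also depend on $t_\pm$.

Each channel of an image $d$ oscillates by at most $2n\|Dd\|_2$. As $C$ is invertible, it follows that $\|d\|_\infty=O(n\|d\|_{t_+})$. Thus $\|d^k\|_\infty=O(n(k+1)2^{-\delta n})$, which is at most $\delta/3$ for $k\le2^{\delta n/2}$ and large $n$. By Theorem 4.3, the two iterates cannot both be closer than $\delta/3$ to their sets of minimizers. □

The penalty parameters may tend to infinity at any speed. The values used in [18] have a nondecreasing, bounded ratio, but that implementation chooses its switching times by a residual test. The corollary covers switching times fixed in advance. It is consistent with the asymptotic convergence results of [18], which concern one fixed instance of the penalized problem.

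## 5. Concluding remarks.

For a small fidelity weight, and apart from the rectangular family of Section 1.3, the taps of a nonnegative blur determine the worst-case behavior of anisotropic TVL1. Balanced two-tap blurs keep the stability of denoising. Unbalanced ones lose it but remain closed under medians. Wide blurs encode general linear programs. The instability does not come from ill-conditioning of $K$, since it occurs for color mixing arbitrarily close to the identity.

Our instances are adversarial, with most samples in the working zone acting as outliers, so they say nothing about random noise. It remains open to classify the rectangular family, to find the largest $\mu$ for which a given blur is universal, and to determine the exact growth of the sensitivity with $n$.
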